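\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\inte}{\operatorname{int}}

\title[Outcome sets and undecidability of polynomial images]{Outcome sets of multi-objective polynomial optimization and the undecidability of polynomial images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper asks which sets are outcome sets of multi-objective optimization problems with polynomial data. In the absence of constraints these are the polynomial images of Euclidean spaces, whose characterization was proposed as a problem by Gamboa in 1990.
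First, we consider semi-algebraic sets that contain a neighborhood of power growth of their asymptotic cone, and in which every point is the origin of an interior ray. We prove that such a set is a polynomial image if and only if any two directions of the cone are joined within it by boundedly many polynomial arcs of bounded degree.
Then, by encoding Turing machines in cones, we show that for each $p\ge5$ no algorithm decides whether a semi-algebraic subset of $\R^p$ with rational data is a polynomial image. In $\R^4$ we give a semi-algebraic family $(S_\alpha)_{\alpha\ge2}$ such that $S_\alpha$ is a polynomial image exactly when $\alpha$ is not an integer.
Finally, we deduce that recognizing the outcome sets of problems with convex polynomial data and six objectives is undecidable as well.
\end{abstract}
\maketitle

\section{Introduction}

Consider the multi-objective optimization problem
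\begin{equation}\label{MP}
{\rm Min}_{\R^p_+}\ f(x)\quad\text{subject to}\quad g_i(x)\le0,\ i=1,\ldots,m,\tag{MP}
\end{equation}
where $f=(f_1,\ldots,f_p)$ and all $f_j,g_i$ are polynomials on $\R^n$. We write $K$ for its feasible set, and we say that \eqref{MP} has \emph{convex data} if all $f_j$ and $g_i$ are convex.

\begin{definition}
The \emph{outcome set} of \eqref{MP} is $f(K)$. Its minimal elements for the componentwise order form the \emph{Pareto front}, and their preimages in $K$ are the \emph{efficient solutions}. A set $S\subset\R^p$ is a \emph{polynomial image} if $S=f(\R^n)$ for some $n$ and some polynomial map $f$, that is, if it is the outcome set of an unconstrained problem.
\end{definition}

\subsection{Outcome sets}
The existence of efficient solutions depends on the outcome set alone. Lee, Sisarat and Jiao \cite[Theorem~3.1]{LSJ} proved that, for convex data, an efficient solution exists if and only if some section $f(K)\cap(f(z)-\R^p_+)$ is nonempty and bounded. They showed that this fails without convexity, related the failure to the geometry of polynomial images, and proposed the nonconvex case for further study; see \cite{KPT,NY} for results in that case. Behind such existence theorems lies a more basic question: which sets are outcome sets at all?

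\subsection{Polynomial images}
For unconstrained problems this question was raised by Gamboa \cite{Ga}; see \cite[Section~1.1]{CF} for its history. A polynomial image is semi-algebraic, connected and pure dimensional, and each polynomial is constant or unbounded on it \cite{FG1,FG2}. Fernando and Ueno \cite{FU} proved that its set of points at infinity is connected. Complete answers have been published for sets of dimension one \cite{Fe1} and for convex polyhedra and related sets with piecewise linear boundary; see \cite{FGU}.

If polynomial maps are replaced by Nash maps, the problem has a simple geometric solution. By a theorem of Fernando \cite{Fe2}, the Nash images of Euclidean spaces are the semi-algebraic sets that are connected by analytic paths. Carbone and Fernando \cite{CF} proved the analogue for closed balls. One may therefore hope that a few further geometric conditions characterize polynomial images. We show that no effectively verifiable list of conditions does so.

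\subsection{Contributions}
In all decision problems below, a semi-algebraic set is given by a formula with rational coefficients.
\begin{itemize}
\item First, we characterize the polynomial images among the sets that are thick along their asymptotic cone, in the sense of Assumption~\ref{thick}. The criterion is that the cone be connected by polynomial arcs in a uniform way (Theorem~\ref{criterion}).
\item Second, we prove the main result: \emph{for every $p\ge5$, it is undecidable whether a semi-algebraic subset of $\R^p$ is a polynomial image}, even for closed sets that are star-shaped about an interior point (Theorem~\ref{main}).
\item Third, we show that already in $\R^4$ the property of being a polynomial image is not semi-algebraic in families (Theorem~\ref{family}).
\item Last, we derive undecidability results for \eqref{MP}, including one for convex data with six objectives (Corollary~\ref{mop}).
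\end{itemize}

The necessity of the criterion refines the theorem of \cite{FU}, and is akin to Jelonek's theorem \cite{Je2} that the non-properness set of a generically finite real polynomial map is covered by polynomial curves. The source of undecidability is Hooper's theorem \cite{Ho}. We use it through the piecewise affine encoding of Turing machines due to Moore \cite{Mo}, as Blondel et al.\ \cite{BBKPT} did for stability problems. This mechanism differs from Denef's \cite{De} for equations over $\R[t]$: the computation is carried by long chains of arcs of degree at most two.

The paper is organized as follows. Sect.~\ref{s2} collects known tools. Sect.~\ref{s3} builds surjective polynomial maps from families of curves. Sect.~\ref{s4} proves the criterion, and Sect.~\ref{s5} the undecidability results. Sect.~\ref{s6} contains concluding remarks.

\section{Preliminaries}\label{s2}

We use the Euclidean norm $\|\cdot\|$. Cones are stable under multiplication by non-negative scalars, and need not be convex. The \emph{asymptotic cone} of a nonempty semi-algebraic set $S\subset\R^p$ is the closed semi-algebraic cone
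\[
S^\infty:=\{\lim s_i/\tau_i:\ s_i\in S,\ \tau_i\to+\infty\}.
\]
A \emph{polynomial arc} is a polynomial map restricted to $[0,1]$.

We use freely that quantifier elimination over $\R$ is effective, as well as the following standard facts; see \cite{BCR,vdD}, and \cite[Proposition~2.6.2]{BCR} for (iii).

\begin{lemma}\label{sa}
{\rm(i)} Every surjective semi-algebraic map has a semi-algebraic section, not necessarily continuous.

{\rm(ii)} A semi-algebraic map $b\colon(\tau_0,\infty)\to\R^p$ either vanishes for large $\tau$, or satisfies $b(\tau)=\tau^m(\beta+o(1))$ with $m$ rational and $\beta\ne0$.

{\rm(iii)} A continuous semi-algebraic function on a closed subset of $\R^N$ is bounded by $c(1+\|x\|^2)^j$ for some $c>0$ and some integer $j\ge1$.
\end{lemma}

The next lemma is the infinitesimal lifting property of smooth algebras \cite[\S17]{EGA}, applied to the surjection $\R[x]/I^a\to\R[x]/I$.

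\begin{lemma}\label{lift}
Let $I\subset\R[x]=\R[x_1,\ldots,x_N]$ be an ideal such that $\R[x]/I$ is smooth over $\R$, and let $a\ge1$. There is a polynomial map $\phi\colon\R^N\to\R^N$ with $\phi_i-x_i\in I$ for all $i$ and $h\circ\phi\in I^a$ for all $h\in I$.
\end{lemma}

A \emph{configuration} of a deterministic one-tape Turing machine is a triple $(q,\mathbf l,\mathbf r)$. Here $q$ is a state, $\mathbf r$ is the infinite word that starts at the scanned cell, and $\mathbf l$ is the rest of the tape, read leftwards. Both words are arbitrary. A configuration is \emph{immortal} if the machine never halts when started from it. The machine is \emph{mortal} if it has no immortal configuration.

\begin{lemma}[Hooper \cite{Ho}]\label{hooper}
No algorithm decides whether a Turing machine is mortal.
\end{lemma}

\section{Existence of polynomial parametrizations}\label{s3}

A semi-algebraic set $\Gamma$ can rarely be parametrized by polynomials. The following lemma gives a substitute: a polynomial map that covers $\Gamma$, and a polynomial that controls how far the map strays from $\Gamma$.

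\begin{lemma}\label{stray}
Let $\Gamma\subset\R^l$ be nonempty and semi-algebraic, and let $W\subset\R^l\times(0,\infty)$ be an open semi-algebraic set containing $\Gamma\times(0,\infty)$. There are a polynomial map $r\colon\R^N\to\R^l$ and a polynomial $P\ge0$ on $\R^N$ such that $r(P^{-1}(0))=\Gamma$ and
\[
(r(x),t)\in W\quad\text{whenever }t>0\text{ and }P(x)\le\min\{t,1/t\}.
\]
\end{lemma}

\begin{proof}
The set $\Gamma$ is a finite union of sets $\{h=0,\ q_1>0,\ldots,q_s>0\}$. Each of them is the projection of the real points of the affine variety $\{h=0,\ q_iu_i^2=1\}$. By generic smoothness and Noetherian induction, each such variety, with its reduced structure, is a finite union of smooth affine locally closed subvarieties. The disjoint union of all these pieces is a smooth affine variety. Hence there are an ideal $I=(h_1,\ldots,h_e)\subset\R[x_1,\ldots,x_N]$ with smooth quotient and a polynomial map $\pi$ such that $\pi(Q^{-1}(0))=\Gamma$, where $Q:=\sum h_i^2$.

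The set $\{(x,t,u):t>0,\ tu=1,\ (\pi(x),t)\notin W\}$ is closed in $\R^{N+2}$, and $Q$ is positive on it. Lemma~\ref{sa}(iii), applied to $1/Q$, gives $c_1>0$ and an integer $a\ge1$ such that, for $t>0$,
\begin{equation}\label{loj}
(\pi(x),t)\notin W\ \Longrightarrow\ \min\{t,1/t\}^a\le c_1(1+\|x\|^2)^aQ(x).
\end{equation}
Take $\phi$ from Lemma~\ref{lift} for this $a$, and put $r:=\pi\circ\phi$. Each $h_i\circ\phi$ lies in $I^a$, so $Q\circ\phi$ is at most a polynomial multiple of $Q^a$. Applying \eqref{loj} at $\phi(x)$, we find $c_2\ge1$ and an integer $b\ge0$ with
\[
(r(x),t)\notin W\ \Longrightarrow\ \min\{t,1/t\}^a\le c_2(1+\|x\|^2)^bQ(x)^a.
\]
For $P:=2c_2(1+\|x\|^2)^bQ$, the right-hand inequality forces $P(x)>\min\{t,1/t\}$. Finally, $\phi$ is the identity on $P^{-1}(0)=Q^{-1}(0)$, so $r$ maps this set onto $\Gamma$.
\end{proof}

To reduce the number of variables, we use an affine modification of the kind employed by Jelonek \cite{Je1} to embed open pieces of a variety as closed hypersurfaces.

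\begin{lemma}\label{cover}
Every polynomial image $S\subset\R^p$ is a polynomial image of $\R^{p+1}$.
\end{lemma}

\begin{proof}
We claim that the real points of a reduced affine variety $V\subset\mathbb A^N_\R$ of dimension at most $d$ lie in the image of a polynomial map $G\colon\R^{d+1}\to\R^N$. This suffices. Indeed, if $S=F(\R^N)$, let $V$ be the Zariski closure of the image of a semi-algebraic section of $F$. Then $\dim V\le p$ and $S=F(G(\R^{p+1}))$.

For $d=0$ the claim is Lagrange interpolation. We argue by induction, and may assume $\dim V=d\ge1$. By Noether normalization, $\R[V]$ is finite over a polynomial subring $\R[u]=\R[u_1,\ldots,u_d]$. The finite reduced $\R(u)$-algebra $\R[V]\otimes_{\R[u]}\R(u)$ has a primitive element $v$. Hence
\[
\R[V][1/q]\cong\R[u,1/q][v]/(h)
\]
for some $h\in\R[u,v]$ and $0\ne q\in\R[u]$. After adding a constant to $v$ we have $h(u,0)\ne0$, and we may assume that $h(u,0)$ divides $q$. Then
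\[
h(u,q^2w)=h(u,0)H(u,w),\qquad H\in1+qw\,\R[u,w].
\]
Since $q$ is a unit modulo $H$, the substitution $v=q^2w$ identifies $\R[u,w]/(H)$ with $\R[V][1/q]$. So a polynomial map $G_1$ sends the real zeros of $H$ onto the real points of $V$ with $q\ne0$. The variety $V\cap\{q=0\}$ has dimension less than $d$, so its real points are covered by a polynomial map $G_0$ on $\R^d$. As $H(u,0)=1$, the map $G:=HG_0(u)+(1-H)G_1(u,w)$ covers both parts.
\end{proof}

\begin{proposition}\label{rays}
Let $S\subset\R^p$ be nonempty and semi-algebraic, and let $\Psi\colon\R^l\times\R\to\R^p$ be a polynomial map. Suppose that
\begin{itemize}
\item[(i)] there is a polynomial $\Lambda\ge1$ on $\R^l$ such that $\Psi(y,t)\in S$ for all $y\in\R^l$ and $t\ge\Lambda(y)$;
\item[(ii)] every $s\in S$ equals $\Psi(y,0)$ for some $y$ with $\Psi(y,t)\in\inte S$ for all $t>0$.
\end{itemize}
Then $S$ is a polynomial image of $\R^{p+1}$.
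\end{proposition}

\begin{proof}
Let $W:=\{(y,t):t>0,\ \Psi(y,t)\in\inte S\}$, and let $\Gamma$ consist of all $y$ with $\Psi(y,0)\in S$ and $\{y\}\times(0,\infty)\subset W$. With $r$ and $P$ from Lemma~\ref{stray}, define
\[
T(x):=P(x)\Lambda(r(x))^2,\qquad F(x):=\Psi(r(x),T(x)).
\]
By (ii), $F$ maps $P^{-1}(0)$ onto $S$. Let $P(x)>0$. If $T(x)\ge\Lambda(r(x))$, then $F(x)\in S$ by (i). Otherwise $P(x)\le T(x)$ and $P(x)T(x)=T(x)^2/\Lambda(r(x))^2<1$, so $(r(x),T(x))\in W$ and again $F(x)\in S$. Thus $F(\R^N)=S$, and Lemma~\ref{cover} applies.
\end{proof}

\section{Representation via asymptotic cones}\label{s4}

We write $e\parallel e'$ if the nonzero vectors $e$ and $e'$ span the same line.

\begin{definition}
A closed cone $A\subset\R^p$ is \emph{uniformly chained} if there is an integer $d\ge1$ with the following property. For all $e,e'\in A\setminus\{0\}$ there are polynomial arcs $C_1,\ldots,C_d$ in $A\setminus\{0\}$, of degree at most $d$ and possibly constant, such that
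\[
e\parallel C_1(0),\qquad C_i(1)\parallel C_{i+1}(0)\quad(1\le i<d),\qquad C_d(1)\parallel e'.
\]
\end{definition}

\subsection{A necessary condition}

\begin{proposition}\label{necessary}
Let $S\subset\R^p$ be nonempty and semi-algebraic. Suppose that, for some $d\ge1$, any two points of $S$ are joined by a polynomial arc in $S$ of degree at most $d$. Then $S^\infty$ is uniformly chained.
\end{proposition}

\begin{proof}
Let $e,e'\in S^\infty\setminus\{0\}$. The distance from $e$ to $S/\tau$ is a semi-algebraic function of $\tau$ with lower limit $0$ at infinity, so it tends to $0$. The same holds for $e'$. By Lemma~\ref{sa}(i), there are arcs
\[
\gamma_\tau(t)=\sum_{j=0}^db_j(\tau)\,t^j(1-t)^{d-j}
\]
in $S$, with semi-algebraic coefficients, such that $b_0(\tau)/\tau\to e$ and $b_d(\tau)/\tau\to e'$. Discard the $b_j$ that vanish for large $\tau$, and write the others as $b_j=\tau^{m_j}(\beta_j+o(1))$ with $\beta_j\ne0$. Thus $m_0=m_d=1$, $\beta_0=e$ and $\beta_d=e'$.

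Consider an edge of the least concave majorant of the points $(j,m_j)$. There are $\omega$ and $m$ such that $m_j+\omega j\le m$ for all $j$, with equality exactly on the set $J$ of indices belonging to the edge. In particular, $m\ge1+\max\{0,\omega d\}$. Fix $v>0$ and put $u=v\tau^\omega$. Then
\[
\gamma_\tau\Big(\frac u{1+u}\Big)=\frac{\tau^m}{(1+u)^d}\Big(\sum_{j\in J}\beta_jv^j+o(1)\Big),
\]
and the scalar factor tends to $+\infty$. Hence $\sum_{j\in J}\beta_jv^j\in S^\infty$. Let $j'=\min J$ and $j''=\max J$. Taking $v=\sigma/(1-\sigma)$, we see that
\[
C(\sigma):=\sum_{j\in J}\beta_j\sigma^{j-j'}(1-\sigma)^{j''-j}
\]
is an arc in the closed cone $S^\infty$ from $\beta_{j'}$ to $\beta_{j''}$.

Write $C=g\widetilde C$, where $g$ is the greatest common divisor of the components of $C$. The zeros of $g$ cut $[0,1]$ into at most $d+1$ closed intervals. On each of them, one of $\pm\widetilde C$ takes its values in $S^\infty\setminus\{0\}$. Running through all edges, we obtain a chain of at most $d(d+1)$ arcs of degree at most $d$ from $e$ to $e'$.
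\end{proof}

\subsection{A characterization for thick sets}

\begin{assumption}\label{thick}
The set $S\subset\R^p$ is nonempty and semi-algebraic, and
\begin{itemize}
\item[(i)] there are $\kappa>0$ and an integer $k\ge1$ such that, for every $y\in S^\infty$, the open ball with center $y$ and radius $\kappa(1+\|y\|)^{1/k}$ lies in $S$;
\item[(ii)] for every $s\in S$ there is $e\ne0$ with $s+te\in\inte S$ for all $t>0$.
\end{itemize}
\end{assumption}

\begin{example}\label{SA}
For a closed semi-algebraic cone $A\ne\{0\}$ in $\R^p$, put
\[
S(A):=\{y+b:\ y\in A,\ \|b\|^2\le1+\|y\|\}.
\]
Since the radius grows sublinearly, $S(A)$ is closed and $S(A)^\infty=A$. Condition (i) holds with $\kappa=1$ and $k=2$. For (ii), take $e=y$ if $y\ne0$, and any $e\in A\setminus\{0\}$ otherwise. Moreover, $ts\in\inte S(A)$ for $s\in S(A)$ and $0\le t<1$. So $S(A)$ is star-shaped about the interior point $0$.
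\end{example}

\begin{theorem}\label{criterion}
Under Assumption~\ref{thick}, the following are equivalent:
\begin{itemize}
\item[(a)] $S$ is a polynomial image of $\R^{p+1}$;
\item[(b)] $S$ is the image of a convex subset of some $\R^n$ under a polynomial map;
\item[(c)] for some $d$, any two points of $S$ are joined by a polynomial arc in $S$ of degree at most $d$;
\item[(d)] $S^\infty$ is uniformly chained.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Images of segments show that (b) implies (c), and (c) implies (d) by Proposition~\ref{necessary}.

Assume (d), with constant $d$. We may suppose that $S\ne\R^p$. Put $A:=S^\infty$, which contains the directions $e$ of Assumption~\ref{thick}(ii), and fix a unit vector $e_*\in A$. We shall bend the ray issuing from each $s\in S$ until it points towards $e_*$, and then apply Proposition~\ref{rays}. Only the degrees have to be bounded independently of $s$. All $o(\cdot)$ symbols refer to $t\to+\infty$.

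\smallskip
\emph{Step 1: admissible curves.}
Let $\Delta$ be the distance to $\R^p\setminus S$. The graph of $(s,e,t)\mapsto\Delta(s+te)$ is described by finitely many polynomials, of degree at most $\nu$ say. For a ray as in Assumption~\ref{thick}(ii), the graph of $t\mapsto\Delta(s+te)$ has no interior points. For small $t>0$ it therefore lies on a plane algebraic curve of degree at most $\nu$. Two monomials of the equation of this curve must have the same order in $t$ along the graph. So $\Delta(s+te)$ has order at most $\nu$ at $t=0$.

Call a polynomial curve $\gamma$ \emph{admissible} if $\gamma(t)\in\inte S$ for all $t>0$, and $\Delta(\gamma(t))\ge\delta t^\nu$ for some $\delta>0$ and all small $t>0$. Say that $\gamma$ \emph{heads to} $e\in A\setminus\{0\}$ if
\[
\gamma=\lambda e+\varrho,\qquad\varrho=o(\lambda^{1/k}),
\]
where $\lambda$ is a nonconstant polynomial with positive leading coefficient. Then $\deg\gamma=\deg\lambda$, and $\gamma$ also heads to every positive multiple of $e$. The ray $s+te$ is admissible and heads to $e$.

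\smallskip
\emph{Step 2: bending.}
Let $\gamma$ be admissible. Let $H(t,v)$ be a polynomial map such that $H(t,1)=\gamma(t)$ and, for some $t_0$,
\begin{equation}\label{bend}
H(t,v)\in\inte S\qquad\text{for all }t\ge t_0,\ v\ge1.
\end{equation}
Then, for each integer $M\ge\nu$ and all small $\varepsilon>0$, the curve $H(t,1+\varepsilon t^M)$ is admissible and starts at $\gamma(0)$. Indeed, on $[0,t_0]$ we have $\Delta(\gamma(t))\ge\delta't^\nu$ for some $\delta'>0$, while the two curves differ by $O(\varepsilon t^\nu)$. For $t\ge t_0$ we use \eqref{bend}.

In Steps 3 and 4 we take $M=L\deg\lambda$, where $L:=\max\{k,\nu\}$.

\smallskip
\emph{Step 3: following an arc.}
Let $C(\sigma)=\sum_{j=0}^dc_j\sigma^j$ be an arc in $A\setminus\{0\}$. We transform an admissible curve heading to $C(1)$ into one heading to $C(0)$. For $0\le N\le d$, consider the following property of an admissible curve $\gamma$:
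\begin{itemize}
\item[$(*_N)$] There are polynomials $\lambda,\mu$, with $\lambda(t)\to+\infty$ and $\mu\ge1$ on $[0,\infty)$, such that $\mu^N$ divides $\lambda$ and
\[
\gamma=\lambda\,C(1/\mu)+o(\lambda^{1/k}),\qquad
\lambda\mu^{-j}=o(\lambda^{1/k})\quad(N<j\le d).
\]
\end{itemize}
A curve heading to $C(1)$ satisfies $(*_d)$ with $\mu=1$, and a curve satisfying $(*_0)$ heads to $C(0)$.

Suppose that $(*_N)$ holds with $N\ge1$. The map
\[
H(t,v):=\gamma+\sum_{j=0}^Nc_j\lambda\mu^{-j}(v^{N-j}-1)
\]
is polynomial, and $H(t,1)=\gamma(t)$. Put $y:=\lambda v^NC(1/(\mu v))$. Then
\[
H-y=\big(\gamma-\lambda C(1/\mu)\big)+\sum_{j>N}c_j\lambda\mu^{-j}(1-v^{N-j})=o(\lambda^{1/k}),
\]
uniformly in $v\ge1$. For large $t$ we have $y\in A$ and $\|y\|\ge\lambda\min_{[0,1]}\|C\|$. So Assumption~\ref{thick}(i) gives \eqref{bend}.

Substitute $v=1+\varepsilon t^M$, and put $\lambda':=\lambda v^N$ and $\mu':=\mu v$. The new admissible curve is $\lambda'C(1/\mu')+o((\lambda')^{1/k})$. Moreover, $\lambda'/(\mu')^N=\lambda/\mu^N$ is a polynomial of degree at most $\deg\lambda$, whereas
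\[
\deg\lambda'=(1+NL)\deg\lambda>k\deg\lambda.
\]
Hence $\lambda'(\mu')^{-j}=o((\lambda')^{1/k})$ for all $j\ge N$, and $(*_{N-1})$ holds. After $d$ repetitions we reach $(*_0)$. The degree has been multiplied by at most $(1+dL)^d$.

\smallskip
\emph{Step 4: reversing a direction.}
Suppose that the admissible curve $\gamma=\lambda e+\varrho$ heads to $e$, and that $-e\in A$. Put
\[
H(t,v):=y+(2-v)\varrho,\qquad y:=(2-v)v^k\lambda e\in A.
\]
For $v\ge1$ we have $|2-v|\le|2-v|^{1/k}v$. Hence $\|H-y\|\le o(1)\|y\|^{1/k}$, uniformly in $v$, and \eqref{bend} holds. Step 2 gives an admissible curve heading to $-e$, with $\lambda'=(v-2)v^k\lambda$. The degree has been multiplied by $1+(k+1)L$.

\smallskip
\emph{Step 5: conclusion.}
Start with the ray from $s\in S$, and follow a chain from its direction to $e_*$. This takes $d$ applications of Step 3, with the arcs reversed, and at most $d+1$ applications of Step 4. We obtain an admissible curve $\lambda e_*+\varrho$ that starts at $s$ and heads to $e_*$. Its degree is at most some $D_0$ independent of $s$.

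Put $D:=D_0+\nu$. One more application of Step 2, with $H=v\lambda e_*+\varrho$ and $M=D-\deg\lambda$, makes the degree exactly $D$. After rescaling $t$, the polynomial $\lambda$ is monic. All curves so obtained belong to the family
\[
\Psi(y,t):=\lambda_y(t)e_*+\varrho_y(t),
\]
where $\lambda_y$ is an arbitrary monic polynomial of degree $D$, $\varrho_y$ is an arbitrary vector polynomial with $k\deg\varrho_y\le D-1$, and $y$ lists their free coefficients. This is condition (ii) of Proposition~\ref{rays}.

There is a constant $c$ such that, for all $y$ and $t\ge1$,
\[
\lambda_y(t)\ge t^D-c\|y\|t^{D-1},\qquad\|\varrho_y(t)\|^k\le c\|y\|^kt^{D-1}.
\]
Hence $\|\varrho_y(t)\|^k<\kappa^k\lambda_y(t)$ for $t\ge\Lambda(y):=c'(1+\|y\|^2)^k$, if $c'\ge1$ is large. For such $t$ we have $\Psi(y,t)\in S$ by Assumption~\ref{thick}(i). This is condition (i) of Proposition~\ref{rays}, and (a) follows.
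\end{proof}

\section{Recognizing outcome sets}\label{s5}

\subsection{Cones attached to affine systems}

By a \emph{system} in $\R^\ell$ we mean the following data: a compact box $X\subset\R^\ell$, a nonempty compact semi-algebraic \emph{exit set} $E\subset X$, compact boxes $X_1,\ldots,X_r\subset X$, and affine maps $\varphi_i\colon X_i\to X$ whose linear parts are diagonal with positive diagonal entries. A \emph{move} replaces $x\in X_i$ by $\varphi_i(x)$.

The system is \emph{draining} if, for some $N$, every point of $X$ can reach $E$ in at most $N$ moves. A \emph{trap} is a nonempty set $Y\subset X\setminus E$ such that
\[
x\in Y\iff\varphi_i(x)\in Y\qquad(x\in X_i,\ 1\le i\le r).
\]

We realize the moves by arcs. To exclude unwanted arcs, we use the function $h(x):=\sum_{j=1}^\ell\sqrt{1+x_j^4}$ and the following observation.

\begin{lemma}\label{rigid}
Let $a_j,u_j$ be finitely many real rational functions without poles on an open interval, and let $a_j\ge0$ there. If $\sum_ja_j\sqrt{1+u_j^4}$ is a rational function on this interval, then $u_j$ is constant whenever $a_j\not\equiv0$.
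\end{lemma}

\begin{proof}
The square roots generate a Galois extension of $\R(t)$ inside the field of meromorphic functions on the interval. An automorphism of this extension changes the signs of some of the roots and fixes the sum. The corresponding terms are non-negative and add up to zero, so their coefficients $a_j$ vanish. Thus $\sqrt{1+u_j^4}$ is rational if $a_j\not\equiv0$. The curve $w^2=1+u^4$ has genus one, so $u_j$ is then constant.
\end{proof}

Given a system, choose $R>0$ with $\|x\|\le R$ on $X$. Put $X_0:=X$ and $\varphi_0:={\rm id}$. For $0\le i\le r$, $x\in X_i$ and $\sigma\in[0,1]$, define $\Phi_i(x,\sigma):=(\xi,\sigma,\eta)\in\R^{\ell+2}$ by
\begin{align*}
\xi&=(1-\sigma)x+\sigma\varphi_i(x),\\
\eta&=(1-\sigma)h(x)+\sigma h(\varphi_i(x))+17R^2i\,\sigma(1-\sigma).
\end{align*}
Let $Z_i$ be the image of $\Phi_i$. We call the arcs $\Phi_i(x,\cdot)$ \emph{threads}; they have degree at most two. Write $\hat x:=(x,0,h(x))$. Let $Z_*$ be the union of the segments from the points $\hat x$, $x\in E$, to the apex $z_*:=(0,-1,0)$. Finally, put
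\[
Z:=Z_*\cup Z_0\cup\dots\cup Z_r,\qquad
A:=\{\rho(z,1):\rho\ge0,\ z\in Z\}\subset\R^{\ell+3}.
\]
The set $Z$ is compact, connected and semi-algebraic, and $A$ is a closed cone.

\begin{proposition}\label{system}
If the system is draining, then $A$ is uniformly chained. If it has a trap, then $A$ is not uniformly chained.
\end{proposition}

\begin{proof}
Every point of $Z$ is joined to some $\hat x$ by part of a thread or of a segment. For a move from $x$ to $x'=\varphi_i(x)$, the threads $\Phi_i(x,\cdot)$ and $\Phi_0(x',\cdot)$ start at $\hat x$ and $\hat x'$ and have the same end point. So, if the system drains in $N$ moves, every point of $Z$ is joined to $z_*$ by at most $2N+2$ arcs of degree at most two. Appending the coordinate $1$ to these arcs proves the first assertion.

For the second, we first show that different threads can meet only at their end points. The function $h$ is $2R$-Lipschitz on $X$, and $X$ has diameter at most $2R$. Hence every point of $Z_i$ satisfies
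\[
\big|\eta-h(\xi)-17R^2i\,\sigma(1-\sigma)\big|\le8R^2\sigma(1-\sigma).
\]
For $0<\sigma<1$, the point therefore determines $i$. For every $\sigma\in[0,1]$, the linear part of $x\mapsto\xi$ is a positive diagonal matrix. So on $Z_i$ the point $x$ is a rational function of $(\xi,\sigma)$ without poles.

Now let $Y$ be a trap, and let $Z_Y$ be the union of the threads $\Phi_i(x,\cdot)$ with $x\in Y\cap X_i$ and $0\le i\le r$. It is nonempty, and it is disjoint from $Z_*$ because $Y\cap E=\emptyset$. If two threads $\Phi_i(x,\cdot)$ and $\Phi_j(x',\cdot)$ meet, then $x=x'$ or $\varphi_i(x)=\varphi_j(x')$. Thus a thread that meets $Z_Y$ lies in $Z_Y$.

A polynomial arc in $A\setminus\{0\}$, divided by its last coordinate, gives a rational map $c\colon[0,1]\to Z$ without poles. We can cut $[0,1]$ into finitely many nondegenerate closed intervals, each of which is mapped into one of $Z_*,Z_0,\ldots,Z_r$. On an interval mapped into $Z_i$, we have $c(t)=\Phi_i(x(t),\sigma(t))$, where $x$, $\sigma$ and
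\[
(1-\sigma)h(x)+\sigma h(\varphi_i(x))
\]
are rational in $t$. By Lemma~\ref{rigid}, $x$ or $\varphi_i(x)$ is constant, and so $x$ is constant. Hence each interval is mapped into $Z_*$ or into a single thread. It follows that $c([0,1])\subset Z_Y$ as soon as $c(0)\in Z_Y$. Proportional nonzero vectors of $A$ correspond to the same point of $Z$. So no chain leads from $Z_Y$ to $z_*$.
\end{proof}

\subsection{Undecidability of polynomial images}

The next lemma is a version of the encoding in \cite{Mo,BBKPT}. We prove it because we need closed pieces and a trap that is invariant in both directions.

\begin{lemma}\label{turing}
From a Turing machine one can compute a system in $\R^2$, with rational data, that is draining if the machine is mortal and has a trap otherwise.
\end{lemma}

\begin{proof}
Let the states be $1,\ldots,n$ and the symbols $1,\ldots,b$. Put
\[
\psi_j(u):=\frac{u+2j-1}{2b+1},\qquad I_j:=\psi_j([0,1]).
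\]
The intervals $I_j$ are pairwise disjoint and lie in $(0,1)$. For a finite word $\omega=j_1\cdots j_s$, let $\psi_\omega:=\psi_{j_1}\circ\dots\circ\psi_{j_s}$. For an infinite word $\mathbf l$, let $[\mathbf l]\in(0,1)$ be the common point of the intervals $\psi_\omega([0,1])$, where $\omega$ runs through the prefixes of $\mathbf l$. The \emph{code} of a configuration $(q,\mathbf l,\mathbf r)$ is the point $(q+[\mathbf l],[\mathbf r])$ of $X:=[1,n+1]\times[0,1]$.

Suppose that the machine has an instruction for the state $q$ and the symbol $j$, and let $i$ be any symbol. The instruction acts by
\[
(q,i\mathbf l,j\mathbf r)\mapsto(q',\omega\mathbf l,\omega'\mathbf r),
\]
where $(\omega,\omega')$ is $(j'i,\emptyset)$ or $(\emptyset,ij')$, and $j'$ is the symbol written. To $(q,i,j)$ we attach the box $(q+I_i)\times I_j$ and the affine map
\begin{equation}\label{move}
(q+\psi_i(u),\psi_j(v))\mapsto(q'+\psi_\omega(u),\psi_{\omega'}(v)),\qquad u,v\in[0,1].
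\end{equation}
The boxes are pairwise disjoint, so these maps define a continuous map $\varphi$ on their union $U$. Let $E:=X\setminus\inte U$.

Suppose that the machine is not mortal, and let $Y$ be the set of codes of immortal configurations. Then $\emptyset\ne Y\subset\inte U$ and $\varphi(Y)\subset Y$. If the right side of \eqref{move} is the code of a configuration, this configuration has the form $(q',\omega\mathbf l,\omega'\mathbf r)$ with $u=[\mathbf l]$ and $v=[\mathbf r]$. The left side is then the code of a predecessor. Hence $\varphi^{-1}(Y)\subset Y$, and $Y$ is a trap.

Suppose that the machine is mortal. Define an infinite word $\mathbf w(u)$ for each $u\in[0,1]$, letter by letter, by the rules $\mathbf w(\psi_j(u))=j\mathbf w(u)$, and $\mathbf w(u)=111\cdots$ if $u\notin\bigcup I_j$. To $(q+u,v)\in U$, with $0<u<1$, assign the configuration $(q,\mathbf w(u),\mathbf w(v))$. If $x$ and $\varphi(x)$ lie in $U$, then by \eqref{move} the configuration of $\varphi(x)$ is the successor of that of $x$. So no orbit stays in $U$ forever. The nested compact sets $\{x:x,\varphi(x),\ldots,\varphi^N(x)\in U\}$ thus have empty intersection, and one of them is empty. Hence the system is draining.
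\end{proof}

\begin{theorem}[Undecidability]\label{main}
Let $p\ge5$. From a Turing machine one can compute a closed semi-algebraic set $S\subset\R^p$, with rational data and star-shaped about an interior point, such that:
\begin{itemize}
\item[(i)] if the machine is mortal, then $S$ is a polynomial image of $\R^{p+1}$;
\item[(ii)] otherwise, $S$ is not the image of any convex subset of any $\R^n$ under a polynomial map.
\end{itemize}
Consequently, no algorithm decides whether a semi-algebraic subset of $\R^p$ is a polynomial image, or whether it is a polynomial image of $\R^n$ for a fixed $n\ge p+1$.
\end{theorem}

\begin{proof}
Take the system of Lemma~\ref{turing} and its cone $A\subset\R^5\subset\R^p$, with an integer $R$. Let $S:=S(A)\subset\R^p$ be as in Example~\ref{SA}. A formula for $S$ is computable from the machine. By Proposition~\ref{system}, $A=S^\infty$ is uniformly chained exactly when the machine is mortal. So (i) and (ii) follow from Theorem~\ref{criterion}, and the last assertion from Lemma~\ref{hooper}.
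\end{proof}

\begin{remark}
The sets in case (ii) satisfy all the necessary conditions recalled in the introduction. Each is the closure of its connected interior, and its set of points at infinity is a copy of the connected set $Z$. It also contains $S(A')$ for a ray $A'\subset A$, which is a polynomial image with interior points. So every nonconstant polynomial is unbounded on it.
\end{remark}

\begin{corollary}\label{degree}
Among the polynomial images $S\subset\R^5$ given with rational data, the least degree of a polynomial map $f$ with $f(\R^6)=S$ is not bounded by any computable function of the length of the description of $S$.
\end{corollary}

\begin{proof}
Such a map exists by Lemma~\ref{cover}. For each given degree, its existence is decidable by quantifier elimination. A computable bound would therefore contradict Theorem~\ref{main}.
\end{proof}

Systems on the line show that arithmetic already enters in $\R^4$, for sets with descriptions of bounded degree.

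\begin{theorem}\label{family}
There is a semi-algebraic family $(S_\alpha)_{\alpha\ge2}$ of closed star-shaped subsets of $\R^4$ such that $S_\alpha$ is a polynomial image if and only if $\alpha\notin\Z$.
\end{theorem}

\begin{proof}
Take $X=[0,\alpha]$, $E=[0,1/2]$, $R=\alpha$, and
\[
\varphi_1(x)=x+1\ \text{ on }[0,\alpha-1],\qquad
\varphi_2(x)=x+1-\alpha\ \text{ on }[\alpha-1,\alpha].
\]
Let $A_\alpha\subset\R^4$ be the cone of this system. The sets $S_\alpha:=S(A_\alpha)$ form a semi-algebraic family.

If $\alpha\in\Z$, then $(3/4+\Z)\cap X$ is a trap. In general, the moves realize the rotation by $1$ of $\R/\alpha\Z$. If $\alpha$ is rational with reduced denominator $n\ge2$, every forward orbit is a periodic orbit of length $n\alpha$ and spacing $1/n$, so it meets $E$. If $\alpha$ is irrational, every forward orbit meets $(0,1/2)$, and by compactness it does so in a bounded number of moves. In both cases the system is draining. Now apply Proposition~\ref{system} and Theorem~\ref{criterion}.
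\end{proof}

First-order conditions on a set select a semi-algebraic set of parameters in every semi-algebraic family. By Hardt's triviality theorem \cite[Theorem~9.3.2]{BCR}, so do conditions on the topological type of the set and of its points at infinity. No finite combination of such conditions can therefore characterize the polynomial images in $\R^4$.

\subsection{Consequences for multi-objective problems}

\begin{corollary}\label{mop}
Each of the following questions is undecidable.
\begin{itemize}
\item[(i)] Given a closed semi-algebraic set $S\subset\R^5$ whose sections $S\cap(y-\R^5_+)$ are all compact, is $S$ the outcome set of an unconstrained problem \eqref{MP}?
\item[(ii)] Given a closed semi-algebraic subset of $\R^6$, is it the outcome set of a problem \eqref{MP} with convex data?
\item[(iii)] Given a problem \eqref{MP} with rational coefficients, six linear objectives and not necessarily convex constraints, is its Pareto front a polynomial image?
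\end{itemize}
\end{corollary}

\begin{proof}
Let $S\subset\R^5$ be the set of Theorem~\ref{main}.

(i) The last coordinate is positive on $S^\infty\setminus\{0\}$, so $S^\infty\cap(-\R^5_+)=\{0\}$. Hence all sections of $S$ are compact, and Theorem~\ref{main} applies.

(ii) Put $\widetilde S:=\{y\in\R^6:(y_1-y_6,\ldots,y_5-y_6)\in S\}$. If $\widetilde S=f(K)$ for a problem with convex data, then $S$ is the image of the convex set $K$ under a polynomial map, and the machine is mortal.

Conversely, let the machine be mortal, and write $S=F(\R^6)$. The Hessian of $q(x):=c(1+\|x\|^2)^N$ is at least $2cN(1+\|x\|^2)^{N-1}$ times the identity. For large $c$ and $N$, the polynomials
\[
f_j(x,t):=F_j(x)+q(x)+t\quad(1\le j\le5),\qquad f_6(x,t):=q(x)+t
\]
are therefore convex. They satisfy $f(\R^7)=\widetilde S$.

(iii) Using slack variables, we can compute a polynomial $G$ such that $S$ is the projection of $\{(y,u):G(y,u)^2\le0\}$. On this feasible set take the objectives $y_1,\ldots,y_5$ and $-\sum_jy_j$. They add up to zero, so every feasible point is efficient. The Pareto front is thus the image of $S$ under an injective linear map.
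\end{proof}

\section{Conclusions and further remarks}\label{s6}

Under Assumption~\ref{thick}, a set is a polynomial image exactly when its asymptotic cone is uniformly chained. Chains of arcs can carry an arbitrary computation, so Gamboa's problem for polynomial maps has no algorithmic solution in dimension five or more. The polynomial images with rational data can nevertheless be enumerated, by trying all degrees in turn.

Two questions are left open here. The first is whether polynomial images can be recognized in $\R^2$, $\R^3$ or $\R^4$; Theorem~\ref{family} excludes semi-algebraic criteria in $\R^4$, but not algorithms. The second concerns convex data. The sets in the proof of Corollary~\ref{mop}(ii) are invariant under translation along $(1,\ldots,1)$, so the corresponding problems have no efficient solution. We do not know whether the outcome sets of convex polynomial problems that do have one, that is, those satisfying the bounded section condition of \cite{LSJ}, can be recognized.

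\end{document}
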